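# A subexponential approximation scheme for the maximum clusterable subgraph of a signed graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signed graph is $k$-balanced if its vertices can be split into at most $k$ clusters, with all positive edges inside clusters and all negative edges between them. It is clusterable if this holds for some $k$. We reduce the search for large subgraphs of this kind to bounded-width satisfiability with $O(n)$ variables, where $n$ is the number of vertices. The reductions are unconditional. The running times below also use the subexponential satisfiability algorithm of a December 2026 preprint.

For every fixed $\varepsilon>0$, we approximate the maximum-weight clusterable induced subgraph within a factor $1-\varepsilon$ in time $2^{o(n)}$. In the same time we obtain $(1+\varepsilon)$-approximations for vertex multicut, edge multicut and, with randomization, correlation clustering. Graphs and nonnegative weights are arbitrary.

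We solve the unweighted clusterable subgraph problem, and hence unweighted vertex multicut, exactly in time $O(1.443^n)$. The best bound we know of in the literature is $O(1.987^n)$. For arbitrary $k$, we solve the maximum $k$-balanced subgraph problem exponentially faster than $2^n$ whenever the optimum discards a fixed fraction of the vertices or the positive edges contain a matching of linear size. Doing so on all instances is shown to be equivalent to doing so for the chromatic number.

*Keywords:* Signed graph; Balanced graph; Multicut; Correlation clustering; Exponential-time algorithms.

## 1. Introduction

Let $G=(V,E^+,E^-)$ be a signed graph on $n$ vertices, with positive edges $E^+$ and negative edges $E^-$. Two vertices may be joined by one edge of each sign. A set $S\subseteq V$ is *$k$-balanced* if it can be partitioned into at most $k$ clusters so that, within $S$, positive edges stay inside clusters and negative edges join different clusters. It is *clusterable* if it is $n$-balanced.

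The *components* of $S$ are the connected components of the positive graph induced by $S$. A negative edge is *in conflict* in $S$ if its two ends lie in one component. Thus $S$ is clusterable exactly when it has no conflict, that is, when it contains no cycle with exactly one negative edge [12]. Figueiredo, Frota and Labbé [15] introduced the following problem.

**Definition 1.1** ($k$-MBS problem). Given $G$ and $k$, find a $k$-balanced set of maximum size. This size is denoted by $v(G,k)$. In the *weighted $n$-MBS problem*, weights $p:V\to\mathbb Q_{\ge0}$ are given and a clusterable set of maximum weight is sought.

With no positive edges, the $k$-MBS problem asks for a maximum $k$-colorable induced subgraph. For $k=n$ it is the complement of vertex multicut, the negative edges being the terminal pairs. We also consider two minimization problems.

**Definition 1.2** (Deletion problem). Given costs $p$ on $V$ and $w$ on $E^-$, with values in $\mathbb Q_{\ge0}\cup\{\infty\}$, find $S\subseteq V$ minimizing $p(V\setminus S)$ plus the cost of the edges in conflict in $S$. The case $w\equiv\infty$ is *weighted vertex multicut*.

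**Definition 1.3** (Correlation clustering [3]). Given nonnegative edge weights, partition $V$ so as to minimize the weight of the positive edges between clusters plus the weight of the negative edges inside clusters. The case of infinite weights on $E^-$ is *edge multicut*.

These problems measure how far a social network is from structural balance. In [15], the $k$-MBS problem is solved by branch-and-cut, with no worst-case guarantee. In polynomial time, multicut and correlation clustering admit $O(\log n)$-approximations [9, 13, 16], and constant ratios are excluded under the Unique Games Conjecture [10]. The subexponential multicut algorithm of Arora, Barak and Steurer [2] has a guarantee that depends on the fraction of edges cut, and it does not give a constant ratio. Lokshtanov, Saurabh and Suchý [22] solve vertex multicut exactly in time $O(1.987^n)$. The chromatic number can be computed in time $2^nn^{O(1)}$ [8], and $k$-coloring was recently solved in time $(2-\varepsilon_k)^n$ for each fixed $k$ (see Pratt [23], who also reports independent work of Zamir).

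The Exponential Time Hypothesis has since been refuted [1]. Subexponential algorithms followed for set cover with small sets and for Hamiltonicity [11, 20], and for parameterized problems [21]. For fixed $k$, the $k$-MBS problem follows at once, since it has a bounded-width formula with $O(kn)$ variables. This argument fails when the number of clusters is unbounded. Naming the cluster of every vertex then takes $\Theta(n\log n)$ bits, and the cycles with one negative edge give clauses of unbounded width.

In this paper we overcome this difficulty in three ways.

- We give $2^{o(n)}$-time approximation schemes for the weighted $n$-MBS problem, the deletion problem and correlation clustering (Theorems 4.1 and 4.2). To our knowledge, no constant ratio was previously known in this time for these problems on general graphs.
- We solve the unweighted $n$-MBS problem exactly in time $3^{n/3}2^{o(n)}$ (Theorem 5.1).
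- For arbitrary $k$, we show that the chromatic number is the only obstacle to a $(2-\varepsilon)^n$ algorithm (Corollary 5.4).

All three running times rest on Theorem 2.1, quoted from [1]. We do not obtain an exact subexponential algorithm for $k=n$; Proposition 2.2 shows what one would imply.

The main idea is that, after a small loss, every cluster lies within bounded distance of a connected core, and the nontrivial cores are small enough in total to be guessed. The tools are classical: ball growing [16], the connection of a dominating set by short paths [14], and Kleitman–Winston fingerprints [19]. Section 5.2 uses trimmed transforms and the splitting into halves of Björklund, Husfeldt, Kaski and Koivisto [5, 6, 7].

We close with some notation. Paths, neighbors, distances and radii refer to positive edges. For $A\subseteq V$, $N^+(A)$ is the set of vertices with a neighbor in $A$, and $N^+[A]=A\cup N^+(A)$. The binary entropy function is $H$. For $\beta\le 1/2$, there are at most $2^{H(\beta)n}$ subsets of $V$ of size at most $\beta n$. "Time $2^{o(n)}$" means that, for every $\gamma>0$, there is an algorithm running in time $2^{\gamma n}$ times a polynomial in the input length.

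## 2. Complexity and Boolean formulation

By [1, Corollary 61], the chromatic number of a graph with $m$ edges can be computed deterministically in time $2^{O(m\log\log m/\sqrt{\log m})}$. The reductions of Impagliazzo, Paturi and Zane [18] turn this into the following statement, which is all that we use from [1].

**Theorem 2.1** ([1, 18]). *For every fixed $q$, a satisfying assignment of a $q$-CNF formula with $N$ variables can be found, or shown not to exist, deterministically in time $2^{o(N)}$.*

A linear inequality in $O(n)$ Boolean variables with bounded integer coefficients is computed by an adder circuit of size $O(n)$. It can therefore be added to a formula using $O(n)$ new variables and clauses of width three.

The exact $n$-MBS problem contains a search over permutations.

**Proposition 2.2.** *If $v(G,n)$ can be computed in time $2^{o(n)}$, then one can decide in time $2^{o(N\log N)}$ whether an $N$-vertex graph $F$ contains a given $N$-vertex graph $P$ of maximum degree three as a subgraph.*

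*Proof.* After adding isolated vertices to both graphs, assume that $N$ is a power of two. Split $E(P)$ into five matchings. Take a network of $\sigma=O(N\log N)$ two-by-two switches that realizes every permutation [24]. Index its inputs by $V(F)$ and its outputs by $V(P)$.

Make five copies of the network, with one vertex per wire. In each copy, replace each switch by four *connectors*, each positively adjacent to one incoming and one outgoing wire. Two connectors are straight and two are crossed. For each straight connector and each crossed connector of the same switch, in any copies, join the two by a negative edge and add a new vertex positively adjacent to both. In copy $c$, join outputs by positive edges according to the $c$-th matching. In every copy, join two inputs by a negative edge when they are nonadjacent in $F$. The resulting graph has $n=O(N\log N)$ vertices.

Suppose a clusterable set keeps $a$ of the ten straight connectors of a switch and $b$ of its ten crossed connectors. It then discards at least $20-a-b+ab$ of the vertices belonging to that switch. This number is at least $10$, with equality only for $(a,b)=(10,0)$ or $(0,10)$.

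Hence a clusterable set of size $n-10\sigma$ sets every switch in the same way in all copies and keeps all other vertices. Such a setting has no conflict exactly when its permutation maps the edges of $P$ to edges of $F$. □

We do not know whether the conclusion of Proposition 2.2 follows from Theorem 2.1. We now describe the sets for which a short formula is available. Fix integers $\rho,\Delta\ge1$.

**Definition 2.3** (Centered set). Let $R\subseteq S\subseteq V$. The set $S$ is *$R$-centered* if the following conditions hold.

(i) For each component $K$ of $S$, either $K\cap R=\emptyset$ and $K$ has radius at most $\rho$, or $K\cap R$ is nonempty and connected and every vertex of $K$ is within distance $\rho$ of it in $K$.

(ii) Every vertex of $S$ has fewer than $\Delta$ neighbors in $V\setminus N^+(R)$.

Given $R$, let $W$ be the set of vertices with fewer than $\Delta$ neighbors in $V\setminus N^+(R)$. The variable $x_v$ says that $v$ is kept. For $0\le i\le\rho$, the variable $z_v^i$ says that $v$ is kept at level $i$. The formula $\Phi_R$ consists of

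$$x_v\Leftrightarrow z_v^0\vee\dots\vee z_v^\rho,\qquad \forall\,v\in V, \tag{1}$$

$$z_v^0,\qquad \forall\,v\in R, \tag{2}$$

$$\neg x_v,\qquad \forall\,v\notin W, \tag{3}$$

$$z_v^i\Rightarrow\bigvee_{u\in N^+(v)\cap W}z_u^{i-1},\qquad \forall\,v\notin N^+[R],\ 1\le i\le\rho, \tag{4}$$

$$\neg z_{v_0}^0\vee\neg x_{v_1}\vee\dots\vee\neg x_{v_{j-1}}\vee\neg z_{v_j}^0. \tag{5}$$

Clause (5) is written for every path $v_0\dots v_j$ with $1\le j\le 2\rho+1$ whose ends do not lie in a common component of $R$. By the definition of $W$, the clauses (4) have total length $O(\rho\Delta n)$. We split them into clauses of width three with auxiliary variables. For fixed $\rho$ and $\Delta$, the formula $\Phi_R$ thus has bounded width and $O(n)$ variables, and it is built in polynomial time.

For a negative edge $e=uv$, let $\Psi_e$ consist of the clauses $\bigvee_{y\in Q}\neg x_y$, one for each set $Q\supseteq\{u,v\}$ of size at most $2\rho+2$ such that $u$ and $v$ lie in one component of $Q\cup R$.

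**Lemma 2.4** (Validity of the formulation).

*(a) Every $R$-centered set is the set of kept vertices of a satisfying assignment of $\Phi_R$.*

*(b) Let $S$ be the set of kept vertices of a satisfying assignment of $\Phi_R$. Then $\Psi_e$ holds if and only if $e$ is not in conflict in $S$.*

*Proof.* (a) In each component $K$, give every vertex as its level its distance in $K$ to $K\cap R$, or to a fixed center of $K$ if $K\cap R$ is empty. Clauses (1)–(4) hold, using (ii) for (3) and (4). Two distinct vertices of level zero in one component lie in the connected set $K\cap R$, so (5) holds.

(b) Call $v$ a *root* if $z_v^0$ is true. By (1), (2) and (4), every vertex of $S$ reaches a root by a walk of length at most $\rho$ in $S$. Fix one such walk for each vertex.

The roots of two adjacent vertices of $S$ are joined by a walk of length at most $2\rho+1$ in $S$. By (5), they are equal or lie in one component of $R$. By transitivity, the same is true of the roots of any two vertices in one component of $S$.

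So if $e=uv$ is in conflict, the union $Q$ of the walks of $u$ and $v$ gives a violated clause of $\Psi_e$. Conversely, a violated clause has $Q\cup R\subseteq S$, so $e$ is in conflict. □

## 3. Structural study

We show that few choices of $R$ are needed. Condition (ii) is the easier one to meet.

**Lemma 3.1** (Fingerprint). *Every $S\subseteq V$ contains a set $Y$ with $|Y|\le n/\Delta$ such that each vertex of $S$ has fewer than $\Delta$ neighbors in $V\setminus N^+(Y)$.*

*Proof.* Start with $Y=\emptyset$ and add a violating vertex of $S$ as long as there is one. Each step adds at least $\Delta$ vertices to $N^+(Y)$. □

The next lemma is the basis of the approximation scheme. The set $U$ contains vertices that are too expensive to discard.

**Lemma 3.2** (Small cores). *Let $t\ge1$ be an integer, $\rho=16t^2$ and $\Delta=t(\rho+1)$. Let $U\subseteq S\subseteq V$, where $U$ spans no positive edge. There are sets $R\subseteq S'\subseteq S$ such that $U\subseteq S'$, the set $S'$ is $R$-centered, and*

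$$|S\setminus S'|\le n/t,\qquad |R|\le 6n/t.$$

*Proof.* Put $h=8t^2$ and start with the positive graph induced by $S$. Call a vertex $u$ of the current graph *thin* if some vertex is at distance exactly $h$ from $u$ and the ball of radius $h$ around $u$ has fewer than $th$ vertices.

Suppose that $u$ is thin, and let $L_0,\dots,L_h$ be its distance layers. Consider the $h/4$ disjoint sets $L_j\cup L_{j+1}$ for $j=h/2+1,h/2+3,\dots,h-1$. One of them has fewer than $4t$ vertices. Discard its vertices outside $U$.

Since $U$ spans no positive edge, no edge between $L_j$ and $L_{j+1}$ survives. Therefore $L_0\cup\dots\cup L_{j-1}\cup(L_j\cap U)$ is now a component. It has radius less than $h$ and more than $h/2$ vertices. Set it aside, and repeat until no vertex is thin.

There are at most $2n/h$ steps, so at most $8tn/h=n/t$ vertices are discarded. Let $S'$ consist of the other vertices of $S$, including those set aside. In each component of $S'$ of radius less than $h$, take a center as the *core*.

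In any other component $K$, every ball of radius $h$ has at least $th$ vertices. Choose a maximal set $Y_K\subseteq K$ with pairwise distances greater than $2h$. The balls of radius $h$ around its vertices are disjoint, so $|Y_K|\le |K|/(th)$. Every vertex of $K$ is within distance $2h=\rho$ of $Y_K$.

Since $K$ is connected, the pairs of $Y_K$ at distance at most $4h+1$ form a connected graph on $Y_K$. Add a shortest path for each edge of a spanning tree of that graph. This gives a connected core containing $Y_K$, of size at most $(4h+1)|Y_K|\le5|K|/t$.

Finally, apply Lemma 3.1 to $S'$. Join each vertex of the resulting set $Y$ to the core of its component by a shortest path. These paths contain at most $(\rho+1)n/\Delta=n/t$ vertices in total. Let $R$ be their union together with all the cores of the second kind. Then $|R|\le6n/t$, and both conditions of Definition 2.3 hold. □

If no vertex may be discarded, the cores can be large. They can still be chosen from a short list.

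**Lemma 3.3** (Listable cores). *For every $\gamma>0$ there are $\rho$ and $\Delta$ such that one can list, in time $3^{n/3}2^{\gamma n}n^{O(1)}$, a family $\mathcal R$ with the following property: every $S\subseteq V$ is $R$-centered for some $R\in\mathcal R$.*

*Proof.* Let $t$ be a large integer, $\rho=2t$ and $\Delta=t$. Fix $S$. In each component of radius greater than $t$, choose a maximal set with pairwise distances greater than $2t$. The balls of radius $t$ around the chosen vertices are disjoint and have more than $t$ vertices each. Together with the set from Lemma 3.1, we obtain $Y\subseteq S$ with $|Y|\le2n/t$.

Let $R$ be a minimal set with $Y\subseteq R\subseteq S$ whose intersection with each component of $S$ is empty or connected. Then $S$ is $R$-centered.

Let $F$ be a spanning forest of the positive graph on $R$, with one tree per component. By minimality, its leaves and isolated vertices belong to $Y$. Let $Y'$ consist of $Y$ and the vertices of degree at least three in $F$. Then $|Y'|\le2|Y|$. All other vertices have degree two in $F$, and suppressing them leaves a forest on $Y'$. So the degrees in $F$ of the vertices of $Y'$ sum to at most $2|Y'|$.

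Let $J$ consist of $Y'$ and its neighbors in $F$. Let $I$ be the set of neighbors of $J$ in $F$ that lie outside $J$. Then

$$|J\cup I|\le5|Y'|\le20n/t.$$

Suppose $uv$ is a positive edge on $R$ that is not in $F$. The neighbor of $u$ on the $u$–$v$ path of $F$ belongs to $Y'$, since otherwise it could be removed from $R$. Hence $u\in J$. It follows that every vertex of $R\setminus J$ has exactly two neighbors in $R$, and that $R\setminus J$ is a union of paths whose ends lie in $I$.

We recover $R$ from $(J,I)$ by branching. Initially the vertices of $J\cup I$ are *chosen* and all others are *undecided*. While a chosen vertex outside $J$ has exactly one chosen neighbor, consider its $j$ undecided neighbors. If $j=0$, abandon the branch. Otherwise branch on which of them to choose, and reject the other $j-1$. When no such vertex remains, output the chosen set. One branch follows the paths of $R\setminus J$ and outputs $R$.

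A step with $j$ branches decides $j$ vertices, and $j\le3^{j/3}$. The search tree therefore has at most $3^{n/3}$ leaves, whatever the pair $(J,I)$. We run it for all disjoint pairs with $|J\cup I|\le20n/t$. There are at most $2^{(H(20/t)+20/t)n}$ of them, which is at most $2^{\gamma n}$ for large $t$. □

## 4. An approximation scheme

### 4.1. Vertex deletion

**Theorem 4.1.** *Fix $\varepsilon>0$. Using Theorem 2.1, one can compute in time $2^{o(n)}$:*

*(a) a $(1+\varepsilon)$-approximate solution of the deletion problem, with probability at least $2/3$, and deterministically if $w\equiv\infty$;*

*(b) deterministically, a $(1-\varepsilon)$-approximate solution of the weighted $n$-MBS problem.*

*Proof.* We prove both parts with error $O(\varepsilon)$, assuming $\varepsilon\le1/20$. Fix a small constant $\beta>0$ and an integer $t\ge1/(\varepsilon\beta)$. Take $\rho$ and $\Delta$ from Lemma 3.2. Each guess below means that all possibilities are tried. The algorithm evaluates the true objective of every set that it finds and returns the best one.

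(a) Discarding vertices never creates a conflict. So the cases $\mathrm{OPT}=0$ and $\mathrm{OPT}=\infty$ are recognized by discarding all vertices of zero cost and of finite cost, respectively. Otherwise, let $S^*$ be optimal and guess a power of two $T$ with $\mathrm{OPT}\le T\le2\,\mathrm{OPT}$. There are polynomially many candidates.

*Heavy vertices.* Call $v$ *heavy* if $p_v>T/(\beta n)$, and *light* otherwise. At most $\beta n$ heavy vertices lie outside $S^*$. Guess them and remove them.

The other heavy vertices will be kept. Contract each of their components to a single vertex, and let $U$ be the resulting set. It spans no positive edge. A negative edge inside a contracted component is in conflict in every solution containing $U$, so we set it aside as a fixed cost. Parallel negative edges are merged by adding their costs. We now work in the contracted graph.

*The core.* Apply Lemma 3.2 to $S^*$ and $U$, obtaining $S'$ and $R$. The set $S'$ has no conflict that $S^*$ does not have, and

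$$p(S^*\setminus S')\le\frac nt\cdot\frac{T}{\beta n}\le\varepsilon T. \tag{6}$$

Guess $R$, a set of at most $6n/t$ vertices. Start from the formula $\Phi_R$, add the clauses $x_u$ for $u\in U$, and add $\Psi_e$ for every edge with $w_e=\infty$.

*Vertex costs.* For light $v$, put $\tilde p_v=\lceil p_vn/(\varepsilon T)\rceil$. These integers are bounded by a constant. Guess the total $\tilde p$-cost $a$ of the light vertices outside $S'$, and add the constraint

$$\sum_{v\text{ light}}\tilde p_v(1-x_v)\le a. \tag{7}$$

Any set satisfying (7) has deletion cost at most that of $S'$ plus $\varepsilon T$.

*Finite edge costs.* There may be $\Theta(n^2)$ edges of finite cost, so we cannot give each one a variable. We use random groups instead, as in approximate counting by hashing. Form $M=\lceil2n/\varepsilon^2\rceil$ groups. Put each negative edge $e$ of finite cost into each group independently with probability $1-\exp(-w_e/T)$. Computing these probabilities to polynomially many bits changes the distribution negligibly.

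For a set $S$, let $\omega(S)$ be the total cost of its finite-cost conflicts, and let $g(S)$ be the number of groups containing such a conflict. Each group does so independently with probability $1-\exp(-\omega(S)/T)$. By Hoeffding's inequality [17] and a union bound over the at most $2^n$ sets, with probability at least $1-2e^{-3n}$ we have

$$\left|\frac{g(S)}M-1+\exp\!\left(-\frac{\omega(S)}T\right)\right|\le\varepsilon\qquad\text{for all }S. \tag{8}$$

Introduce a variable $y_i$ for each group $i$. For every edge $e$ in group $i$ and every clause $C$ of $\Psi_e$, add the clause $C\vee y_i$. Guess $b=g(S')$ and add the constraint $\sum_i y_i\le b$.

*Analysis.* For the correct guesses, Lemma 2.4 shows that the formula is satisfied by an assignment whose kept set is $S'$. Let $S$ be the kept set of any satisfying assignment. By the same lemma, $S$ has no conflict of infinite cost and $g(S)\le g(S')$. Since $\omega(S')\le T$, inequality (8) gives

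$$e^{-\omega(S)/T}\ \ge\ e^{-\omega(S')/T}-2\varepsilon\ \ge\ (1-2e\varepsilon)\,e^{-\omega(S')/T}.$$

Hence $\omega(S)\le\omega(S')+11\varepsilon T$. Together with (6) and (7), this shows that $S$ costs at most $\mathrm{OPT}+13\varepsilon T\le(1+26\varepsilon)\mathrm{OPT}$. No randomness is needed when $w\equiv\infty$.

(b) Assume $\mathrm{OPT}>0$, and guess $T$ as before. Now an optimal set $S^*$ *contains* at most $\beta n$ heavy vertices. Guess them, remove the other heavy vertices, and contract as above. Reject the guess if a contracted component contains a negative edge.

Lemma 3.2 gives a clusterable set $S'$ satisfying (6). Guess $R$, and use $\Phi_R$, the clauses $x_u$ for $u\in U$, and $\Psi_e$ for every negative edge. Add the constraint

$$\sum_{v\text{ light}}\lfloor p_vn/(\varepsilon T)\rfloor\,x_v\ge a,$$

where $a$ is the guessed value of this sum on $S'$. The formula is satisfiable, and every satisfying assignment gives a clusterable set of weight at least $\mathrm{OPT}-2\varepsilon T\ge(1-4\varepsilon)\mathrm{OPT}$.

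*Running time.* In both parts, the number of formulas is $2^{(H(\beta)+H(6/t))n}$ times a polynomial. Given $\gamma>0$, choose $\beta$ small and then $t$ large, so that $H(\beta)+H(6/t)\le\gamma/2$. Each formula has bounded width and $O(n)$ variables, with constants depending only on $\varepsilon$, $\beta$ and $t$. By Theorem 2.1, each is solved in time $O(2^{\gamma n/2})$. □

### 4.2. Edge deletion

**Theorem 4.2.** *Fix $\varepsilon>0$. Using Theorem 2.1, correlation clustering on arbitrary weighted signed graphs with $n$ vertices can be approximated within $1+\varepsilon$ in time $2^{o(n)}$, with probability at least $2/3$. For edge multicut the algorithm is deterministic.*

*Proof.* Batson, Spielman and Srivastava [4] compute, deterministically and in polynomial time, a reweighted subgraph with $O(n/\varepsilon^2)$ edges in which every cut keeps its weight within a factor $1\pm\varepsilon$. Apply this to the positive graph. The weight of the positive edges between the clusters of a partition is half the sum of the weights of the cuts around its clusters. So the cost of every partition is preserved within $1\pm\varepsilon$.

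Subdivide each remaining positive edge by a vertex whose cost is the weight of that edge. Give the original vertices infinite cost and keep the negative weights. This is an instance of the deletion problem with $O(n/\varepsilon^2)$ vertices.

A solution $S$ of finite cost gives a partition of no greater cost, by taking its components. Conversely, a partition gives a solution of no greater cost, by discarding the subdivision vertices of the edges between clusters. Apply Theorem 4.1(a) and rescale $\varepsilon$. □

## 5. An exact approach

### 5.1. The case $k=n$

**Theorem 5.1.** *Using Theorem 2.1, the unweighted $n$-MBS problem can be solved deterministically in time $3^{n/3}2^{o(n)}$, and so in time $O(1.443^n)$. The same holds for unweighted vertex multicut, with any prescribed set of undeletable vertices.*

*Proof.* For each set $R$ listed by Lemma 3.3 and each $a\le n$, solve $\Phi_R$ together with all the $\Psi_e$ and the constraint $\sum_v x_v\ge a$. Add the clause $x_v$ for each undeletable vertex. By Lemma 2.4(b), every solution is clusterable. By Lemmas 3.3 and 2.4(a), an optimal set satisfies one of the formulas with $a$ equal to its size. □

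### 5.2. Arbitrary $k$

Let $\kappa(A)$ be the least $j$ such that $A$ is $j$-balanced, with $\kappa(\emptyset)=0$, and $\kappa(A)=\infty$ if $A$ is not clusterable. We use the following facts from [5, 7]. On a family $\mathcal D$ of subsets of $V$ closed under taking subsets, subset sums, superset sums within $\mathcal D$, and subset convolutions can all be computed with $|\mathcal D|\,n^{O(1)}$ ring operations.

**Lemma 5.2.** *For $\beta\le1/2$, the values $\kappa(A)$ for all $|A|\le\beta n$ can be computed in time $2^{H(\beta)n}n^{O(1)}$.*

*Proof.* Let $m(A)$ be the number of positive edges inside $A$. Put $f(A)=\xi^{m(A)}$ if $A$ spans no negative edge, and $f(A)=0$ otherwise. The set $A$ is $j$-balanced exactly when the $j$-fold subset convolution of $f$, evaluated at $A$, has a nonzero coefficient at $\xi^{m(A)}$. □

**Theorem 5.3.** *Using Theorem 2.1, for every $\delta>0$ there is $\varepsilon>0$ such that the following takes deterministic time $O((2-\varepsilon)^n)$. Given $G$, any $k$ and an integer $\tau\le(1-\delta)n$, find a $k$-balanced set of size at least $\tau$, or report that there is none.*

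*Proof.* Assume $\delta\le1/2$ and put $\eta=\delta/3$. Let $\mathcal A$ be the family of sets of size at most $(1/2-\eta)n$, and compute $\kappa$ on $\mathcal A$. If $B\cap N^+[A]=\emptyset$ and $\kappa(A)+\kappa(B)\le k$, then $A\cup B$ is $k$-balanced. We search for such a pair in two ways.

Suppose a solution exists. By heredity there is one, $S$, of size exactly $\tau$. Fix a partition of $S$ into at most $k$ clusters, and call a cluster *small* if it has at most $\eta n$ vertices.

*Case 1: the union of the small clusters belongs to $\mathcal A$.* There are at most $1/\eta$ other clusters. For each $A\in\mathcal A$ with $\kappa(A)\le k$, put $j=\min\{k-\kappa(A),\lfloor1/\eta\rfloor\}$ and find a largest $j$-balanced subset of $V\setminus N^+[A]$. One variable for each vertex and cluster gives a bounded-width formula with $O(n)$ variables. The total time is $2^{H(1/2-\eta)n+o(n)}$.

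*Case 2: it does not.* Some union $A$ of small clusters satisfies $(1/2-2\eta)n<|A|\le(1/2-\eta)n$. Then $B=S\setminus A$ also belongs to $\mathcal A$.

For each $b$ and $j$, let $\mathcal B$ consist of the sets $B\in\mathcal A$ with $|B|=b$ and $\kappa(B)\le j$. It suffices to count, for every $A\in\mathcal A$, the members of $\mathcal B$ disjoint from $N^+[A]$. Choose $0<\theta<\eta$ with $H(1/2-\eta)+H(2\theta)<1$.

If $|N^+[A]|\le(1/2-\theta)n$, inclusion–exclusion gives the count as

$$\sum_{X\subseteq N^+[A]}(-1)^{|X|}\,\bigl|\{B\in\mathcal B:X\subseteq B\}\bigr|.$$

All these values are obtained by one superset sum and one subset sum on the sets of size at most $(1/2-\theta)n$.

For every other $A$, the set $W_A=V\setminus N^+[A]$ has size at most $(1/2+\theta)n$. Each subset of $W_A$ either has size at most $(1/2-\theta)n$ or omits at most $2\theta n$ vertices of $W_A$. So the subsets of all these sets $W_A$ form a family of size at most

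$$2^{H(1/2-\theta)n}+2^{(H(1/2-\eta)+H(2\theta))n}.$$

One subset sum on this family gives the remaining counts. Once a suitable $A$ is known, a scan of $\mathcal B$ finds $B$.

Running both searches proves the theorem. □

**Corollary 5.4.** *Using Theorem 2.1, the following hold for the $k$-MBS problem with $k$ part of the input.*

*(a) For every $\delta>0$ there is $\varepsilon>0$ such that it can be solved in time $O((2-\varepsilon)^n)$ on all instances in which $v(G,k)\le(1-\delta)n$ or $E^+$ contains a matching of size at least $\delta n$.*

*(b) It can be solved on all instances in time $O((2-\varepsilon)^n)$ for some $\varepsilon>0$ if and only if the chromatic number can be computed in time $O((2-\varepsilon')^n)$ for some $\varepsilon'>0$.*

*Proof.* Fix a small $\delta'>0$, with $\delta'<\delta$ in part (a). Apply Theorem 5.3 for all $\tau\le(1-\delta')n$. This either solves the instance or shows that an optimal solution discards at most $\delta'n+1$ vertices. For large $n$, the first outcome occurs whenever $v(G,k)\le(1-\delta)n$.

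In the second outcome, enumerate the discarded set $D$, in $2^{H(\delta')n}n^{O(1)}$ ways. The set $V\setminus D$ is $k$-balanced exactly when it has no conflict and the negative graph obtained by contracting its components is $k$-colorable.

If $E^+$ has a matching of size at least $\delta n$, this graph has at most $(1-\delta+\delta')n+1$ vertices. Color it by the algorithm of [8]. Taking $\delta'$ with $H(\delta')+\delta'<\delta$ proves (a).

A $(2-\varepsilon')^n$ coloring algorithm likewise proves one direction of (b), on taking $\delta'$ small enough. For the other direction, a graph with only negative edges is $k$-colorable exactly when $v(G,k)=n$. □

## 6. Conclusion

Clusterability is defined by cycles of unbounded length. We showed that, at an arbitrarily small loss, it reduces to bounded-width constraints on linearly many variables once a small core is known. With the satisfiability algorithm of [1], this gives subexponential approximation schemes for the maximum clusterable subgraph, both multicut problems and correlation clustering. A larger family of cores gives an exact $O(1.443^n)$ algorithm in the unweighted vertex case.

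Two questions remain open. The first is whether $v(G,n)$ can be computed exactly in time $2^{o(n)}$; by Proposition 2.2, this requires a $2^{o(N\log N)}$ algorithm for subgraph isomorphism with subcubic patterns. The second is whether the approximation scheme extends to every $k$, which would include the maximum $k$-colorable subgraph problem with $k$ unbounded.
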